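# Globally convergent distributed MDO architectures: a matroid rank governs the number of disciplinary calls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how often each discipline must be called to solve a nonconvex multidisciplinary design optimization (MDO) problem globally, with tolerance $\varepsilon$. The answer is governed by an integer $\rho_i$ read from the coupling diagram: the rank of the interface of discipline $i$ in the dual of a hypergraphic matroid. The disciplines are assumed to be Lipschitz in their inputs and to be optimized globally once these inputs are frozen. Each must be linked to the objective by a chain of monotone ("less is better") couplings, which can be arranged by adding constant outputs. Only disciplinary calls are counted.

A single architecture, using no coupled derivative, makes $O(\varepsilon^{-\rho_i-1})$ calls to discipline $i$, simultaneously for all $i$. It needs no convexity, separability or feasibility assumption. Every algorithm, even a randomized one, needs $\Omega(\varepsilon^{-\rho_i})$ calls, and the extra factor $1/\varepsilon$ is necessary for some diagrams. When all couplings are monotone and the disciplines satisfy a contraction property, the optimal exponent is exactly $\rho_i$ for every diagram. In that case, a problem with $n_0$ shared variables, $m$ couplings and $p$ disciplines besides the objective has an exact bi-level formulation with $n_0+m-p$ system-level variables.

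**Keywords:** Multidisciplinary optimization, Bi-level optimization, Global optimization, Oracle complexity, Hypergraphic matroid

## 1 Introduction

MDO deals with systems whose parts are modelled by separate disciplines that exchange coupling variables. A monolithic architecture, such as the Multidisciplinary Feasible (MDF) one, hands all design variables to one optimizer. A distributed architecture leaves the local variables to the disciplines and coordinates them through their interface [13].

David, Gallard and Rondepierre [6] study a bi-level architecture whose lower level is solved by block coordinate descent, so that the complete coupled adjoint is not needed. Their analysis is local. It requires unique block minimizers, a nondegenerate solution, and constraints that are insensitive at first order to the other blocks. They leave open the convergence of their weakly coupled variant (BCD-WK), the case of infeasible blocks, and the choice of the couplings to be turned into system-level targets. These issues lead to one question: how much coordination does a given coupling structure require?

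The usual coordination methods, such as those gathered in [9], are analysed locally or under convexity. Global optimization of a $C^s$ function of $d$ variables costs $\Theta(\varepsilon^{-d/s})$ evaluations [15]. For multistage problems, Lipschitz cuts [1] lead to bounds in which $d$ is the dimension of the state passed between stages [20]. Bayesian methods exploit networks of functions [2] and collaborative optimization [3]. Monotonicity is a classical means of removing degrees of freedom in design [16]. The closest framework is Censi's monotone co-design [4], which solves problems with feedback by iterating on Pareto fronts. To our knowledge, none of these works gives matching upper and lower exponents for an arbitrary coupling diagram.

The main contribution of this paper is to identify that exponent. For a set $T$ of interface variables, let

$$\rho(T)=\min_{\mathcal P}\ \big\{\,|T\cup \mathrm{cross}(\mathcal P)|-|\mathcal P|+1\,\big\}. \tag{1}$$

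Here $\mathcal P$ ranges over the partitions of the disciplines into groups, and $\mathrm{cross}(\mathcal P)$ is the set of variables that touch several groups. Let $\rho_i$ be the value of $\rho$ on the interface of discipline $i$. The number of calls to this discipline obeys the following bounds, whose assumptions are stated in Section 2.

| Assumptions | Algorithm 1 | Every algorithm |
|---|---|---|
| Lipschitz (L) | $O(\varepsilon^{-\rho_i-1})$ | $\Omega(\varepsilon^{-\rho_i})$, and $\Omega(\varepsilon^{-\rho_i-1})$ for some diagrams |
| Monotone and contractive (C) | $O(\varepsilon^{-\rho_i})$ | $\Omega(\varepsilon^{-\rho_i})$ |
| (C), smoothness (S$_s$), slice calls | $O(\varepsilon^{-\rho_i/s})$ | $\Omega(\varepsilon^{-\rho_i/s})$ |

When $\rho_i=0$, the last two upper bounds read $O(\log(1/\varepsilon))$. No upper bound depends on the number of local variables or constraints.

Section 2 describes the framework. Section 3 presents the architecture, its analysis and a weakly coupled variant. Section 4 proves the lower bounds.

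## 2 From MDF to a problem on the interface

### 2.1 Multidisciplinary optimization framework

The disciplines are numbered $0,\dots,p$. The set $V$ of scalar interface variables consists of $n_0$ shared variables and $m$ couplings. Discipline $i$ reads $I_i\subset V$, and every variable is read by some discipline. For $i\ge1$, discipline $i$ computes the couplings $O_i\subset V\setminus I_i$, and these sets partition the couplings. Discipline $0$ computes only the objective, which has the index $e_0\notin V$. Thus $O_0=\{e_0\}$.

A set $M$, made of $e_0$ and of some couplings, is declared *monotone*. Typical examples are masses, loads and power demands. Throughout the paper, each discipline $i\geq 1$ is assumed to have a monotone output $e_i$ that is read by a discipline of smaller index. If it has none, the diagram is first enlarged with a constant output read by discipline $0$. These data form the *diagram*.

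Let $\Omega=[0,1]^{V\cup\{e_0\}}$. The local design $x_i$ lies in a nonempty compact metric space $\mathcal X_i$. The analysis $\phi_i$, with values in $[0,1]^{O_i}$, and the constraints $g_i$ are continuous. With the coupling equations written explicitly, the MDF problem is

$$f^*=\min_{x,\ y\in\Omega}\big\{\,y_{e_0}\ :\ y_{O_i}=\phi_i(x_i,y_{I_i}),\ \ g_i(x_i,y_{I_i})\le0,\ \ i=0,\dots,p\,\big\}. \tag{P}$$

We set $f^*=+\infty$ if (P) is infeasible. A contribution of $x_i$ to the objective, for $i\ge1$, counts as a coupling.

All norms are maximum norms. We also use the one-sided norm

$$[v]=\max\{\,0,\ \ v_j\ (j\in M),\ \ |v_j|\ (j\notin M)\,\}.$$

It is subadditive and satisfies $[v]\le\|v\|$. The constraint violation is $g_i^+=\max\{0,\max_l g_{i,l}\}$.

**Definition 2.1.** The following properties are understood for every discipline.

* **(L)** For all $x,u,u'$ there is $x'$ such that
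$$[\phi_i(x',u')-\phi_i(x,u)]+g_i^+(x',u')\le g_i^+(x,u)+\Lambda[u'-u],$$
where $\Lambda\ge1$ is a known constant.
* **(C)** All couplings are monotone. The inequality in (L) holds with a constant $q\in(0,1)$ in place of $\Lambda$, and with $g_i(x',u')\le0$.
* **(S$_s$)**, for an integer $s\ge2$. The functions $\phi_i(x,\cdot)$ and $g_i(x,\cdot)$ are $C^s$, and their partial derivatives of order $s$ are bounded by a known constant $B$.

Property (L) holds with $x'=x$ under two conditions. First, $\phi_i$ and $g_i$ are uniformly Lipschitz in $u$. Second, lowering a monotone input raises no constraint or monotone output and leaves the other outputs unchanged. The dependence on shared variables and on non-monotone couplings is otherwise arbitrary.

Property (C) is a counterpart, for disciplines that may be redesigned, of the contraction assumption usually made on the multidisciplinary analysis. It implies (L) with $\Lambda=1$.

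### 2.2 A bi-level reformulation

Given a proposal $y\in\Omega$, discipline $i$ freezes its inputs and tries to meet the proposed outputs. Its *mismatch* is

$$d_i(y)=\min_{x\in\mathcal X_i}\ \big\{[\phi_i(x,y_{I_i})-y_{O_i}]+g_i^+(x,y_{I_i})\big\}. \tag{2}$$

This problem always has a solution, even when the block is infeasible. Applying (L) to a minimizer gives

$$d_i(z)\le d_i(y)+\Lambda[z_{I_i}-y_{I_i}]+[y_{O_i}-z_{O_i}]. \tag{3}$$

Applying (C) to a minimizer, and using $\phi_i\le 1$, gives

$$d_i(y)\le\delta,\quad [z_{I_i}-y_{I_i}]\le\lambda,\quad z_j\ge\min\{1,y_j+q\lambda+\delta\}\ \ (j\in O_i)\quad\Longrightarrow\quad d_i(z)=0. \tag{4}$$

**Proposition 2.1.** Under (L), $f^*=\min\{y_{e_0}: y\in\Omega,\ d_i(y)=0\text{ for all }i\}$.

*Proof.* A feasible point of (P) has zero mismatches. Conversely, let $y$ have zero mismatches. Keep its shared variables, and replace each $y_{O_i}$ by the output of a minimizer in (2). The new point $y'$ satisfies $[y'-y]=0$. Discipline $i$ has zero mismatch at inputs $y_{I_i}$ and outputs $y'_{O_i}$, so $d_i(y')=0$ by (3).

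Repeating this operation produces a nonincreasing, hence convergent, sequence. By compactness and continuity, its limit and a cluster point of the designs are feasible for (P). Their objective is at most $y_{e_0}$. ∎

An *$\varepsilon$-solution*, for $0<\varepsilon\le1$, is a pair $(x,y)$ such that $y_{e_0}\le f^*+\varepsilon$ and each $x_i$ gives a value at most $\varepsilon$ in (2). An algorithm must return one, or correctly declare (P) infeasible. Two measures of cost are considered.

* A **target call** at $y$ is one disciplinary optimization. It returns $d_i(y)$ and a minimizer. We then put $T_i=I_i\cup O_i$.
* A **slice call** at $u$ allows unlimited work at the frozen input $u$. It returns the functions $\phi_i(\cdot,u)$ and $g_i(\cdot,u)$. We then put $T_i=I_i$.

Slice calls count the distinct inputs at which a discipline is run. A lower bound on them therefore applies to monolithic architectures as well.

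### 2.3 The rank of an interface

For $j\in V$, let $E_j$ be the set of disciplines that compute or read $j$. For a partition $\mathcal P$ of $\{0,\dots,p\}$, let $\mathrm{cross}(\mathcal P)$ be the set of $j$ such that $E_j$ meets at least two groups.

**Definition 2.2.** The rank of discipline $i$ is $\rho_i=\rho(T_i\cap V)$, where $\rho$ is given by (1).

For a group $W$ that does not contain $0$, write $e_W=e_{\min W}$. This coupling is read outside $W$. Hence $|\mathrm{cross}(\mathcal P)|\ge|\mathcal P|-1$, and

$$0\le\rho(T)\le |T|,\qquad \rho(T)\le\rho(V)=n_0+m-p.$$

The hypergraphic matroid of the sets $E_j$ has the rank function [10, 11]

$$r(F)=\min_{\mathcal P}\{p+1-|\mathcal P|+|F\cap\mathrm{cross}(\mathcal P)|\}.$$

We have $r(V)=p$ and $\rho(T)=|T|+r(V\setminus T)-p$. So $\rho$ is the rank function of the dual matroid, and it can be computed in polynomial time.

If every variable touches exactly two disciplines, the diagram is a multigraph. Then $\rho(T)$ is $|T|+1$ minus the number of components left when the edges $T$ are deleted.

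The rank can be far smaller than the interface. Suppose that an engine outputs a mass and a fuel consumption, and that a hundred other components output one mass each. Even if each discipline reads all the others, $\rho_i\le n_0+1$.

## 3 System level problem

### 3.1 The algorithm

The system level keeps a lower model of each mismatch and refines it at the most optimistic point, as in Lipschitz optimization [14, 18]. The bounds below come from the rules that select this point and the discipline to be called.

A *probe* of discipline $i$, with centre $y$ and radius $h\le1$, produces a function $\ell$ on the cell $\{z\in\Omega:\|z_{T_i}-y_{T_i}\|\le h\}$ such that

$$d_i-\kappa h^s\le\ell\le d_i. \tag{5}$$

Under (L), one call gives (5) with $s=1$ and $\kappa=4\Lambda$. For a target call, take $\ell=d_i(y)-2\Lambda h$. For a slice call, let $\ell(z)$ be the mismatch at inputs $y_{I_i}$ and outputs $z_{O_i}$, minus $\Lambda h$. Answers are stored, so no call is repeated.

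Under (S$_s$), make $s^{|I_i|}$ slice calls on an equispaced tensor grid of the cell, and interpolate $\phi_i$ and $g_i$ in $u$. Interpolation reproduces Taylor polynomials of degree $s-1$, so its error is $O(h^s)$ uniformly in $x$. Insert the interpolants in (2) and subtract the resulting error bound. This gives (5) with a constant $\kappa\ge1$ depending only on $s$, $B$ and $\max_k|I_k|$.

The model of discipline $i$ is

$$\hat d_i(y)=\sup\big\{\ell(z)-\Lambda[z_{I_i}-y_{I_i}]-[y_{O_i}-z_{O_i}]\big\},$$

where the supremum is over its probes and the points $z$ of their cells. By (3), $\hat d_i\le d_i$. On each cell, $\hat d_i\ge\ell$. By subadditivity, $\hat d_i$ also satisfies (3).

Let $N=\lceil4\Lambda/\varepsilon\rceil$, and let $G$ be the grid of step $1/N$ in $\Omega$.

> **Algorithm 1: Lexicographic coordination**
>
> Probe every discipline once with radius $1$. Then repeat:
>
> 1. Let $\hat F=\{y\in G:\hat d_k(y)\le\varepsilon/2\text{ for all }k\}$. If $\hat F$ is empty, declare (P) infeasible.
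> 2. Choose $y\in\hat F$ that minimizes $(y_{e_0},y_{e_1},\dots,y_{e_p})$ lexicographically.
> 3. Let $h_k$ be the smallest radius of a cell of discipline $k$ containing $y$. Choose $i$ with the largest $h_i$, and put $h=h_i$.
> 4. If $\kappa h^s\le\varepsilon/2$, call every discipline at $y$, and return $y$ with the minimizers of (2). Otherwise, probe discipline $i$ with centre $y$ and radius $h/2$.

We call $h$ the *level* of the iterate $y$. Levels are powers of $1/2$. Two facts follow from the construction. By (5), an iterate of level $h$ satisfies

$$d_k(y)\le\varepsilon/2+\kappa h^s\quad\text{for all }k. \tag{6}$$

If discipline $i$ is probed at two iterates $y,y'$ of the same level $h$, the later one lies outside the cell created at the earlier one. Hence

$$\|y_{T_i}-y'_{T_i}\|>h/2. \tag{7}$$

**Proposition 3.1.** Under (L), Algorithm 1 terminates with a correct answer, and every iterate satisfies $y_{e_0}\le f^*$.

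*Proof.* There are finitely many levels, and by (7) finitely many probes at each level. If (P) is feasible, round an optimal point down to the grid. By (3), its mismatches are at most $(\Lambda+1)/N\le\varepsilon/2$, so it always belongs to $\hat F$. Thus $\hat F$ is never empty and $y_{e_0}\le f^*$. When a point is returned, (6) shows that it is an $\varepsilon$-solution. ∎

### 3.2 Convergence analysis

Fix a discipline $i$ and a partition $\mathcal P$ attaining $\rho_i$ in (1). The algorithm does not use this partition, so the bounds hold for all disciplines in the same run.

Put $C=(T_i\cap V)\cup\mathrm{cross}(\mathcal P)$, and let $\mathcal W$ be the set of groups that do not contain $0$. For $j\in C\setminus\{e_W:W\in\mathcal W\}$, define

$$\pi(y)_j=\begin{cases}y_j-y_{e_W}&\text{if } j \text{ is a monotone output of a group } W\in\mathcal W,\\ y_j&\text{otherwise.}\end{cases}$$

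The vector $\pi(y)$ lies in $[-1,1]^{\rho_i}$. Together with the numbers $y_{e_W}$, it determines $y_C$.

#### 3.2.1 Lipschitz disciplines

The first lemma shows that iterates with the same value of $\pi$ are ordered. It adapts to groups of disciplines the classical argument that certain feasible sets are closed under the componentwise minimum [5].

**Lemma 3.1.** Assume (L). Let $y$ be an iterate and $y'$ a later one, with $\pi(y)=\pi(y')$. Then $y_C\le y'_C$ and $y_{e_0}\le y'_{e_0}$.

*Proof.* The sets $\hat F$ decrease with time, so $y'$ belongs to the set $\hat F$ from which $y$ was chosen. Hence $y_{e_0}\le y'_{e_0}$.

Let $U$ be the union of the groups $W\in\mathcal W$ with $y'_{e_W}<y_{e_W}$. Since $\pi(y)=\pi(y')$, each $j\in C$ satisfies:

* $y'_j<y_j$ if $j$ is a monotone output of $U$;
* $y_j\le y'_j$ if $j$ is any other monotone coupling;
* $y_j=y'_j$ if $j\notin M$.

It therefore suffices to show that $U$ is empty. Suppose it is not. Define $z\in G$ by $z_j=y'_j$ if $j$ is an output of $U$ or a shared variable read only in $U$, and by $z_j=y_j$ otherwise.

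Let $k\in U$. Then $z_{O_k}=y'_{O_k}$. An input of $k$ that was copied from $y$ also touches a discipline outside $U$, so it lies in $C$. The last two relations give $[z_{I_k}-y'_{I_k}]=0$. Hence $\hat d_k(z)\le\hat d_k(y')$ by (3).

Let $k\notin U$. Then $z_{O_k}=y_{O_k}$. An input of $k$ that was copied from $y'$ is an output of $U$ and lies in $C$. The first and third relations give $[z_{I_k}-y_{I_k}]=0$. Hence $\hat d_k(z)\le\hat d_k(y)$.

Thus $z\in\hat F$. For $k=\min U$, we have $z_{e_l}=y_{e_l}$ for $l<k$ and $z_{e_k}<y_{e_k}$. This contradicts the choice of $y$. ∎

**Theorem 3.1.** Under (L), Algorithm 1 with $s=1$ makes at most

$$2+(p+1)\,(11\Lambda/\varepsilon)^{\rho_i+1}$$

calls to discipline $i$, for every $i$ and for either type of call.

*Proof.* The map $\pi$ takes at most $(2N+1)^{\rho_i}$ values on $G$. Consider the iterates sharing one value. By Lemma 3.1, the sum $y_{e_0}+\sum_{W\in\mathcal W}y_{e_W}$ never decreases along them, and it increases by at least $1/N$ whenever $y_{T_i}$ changes. This sum lies in $[0,p+1]$, so $y_{T_i}$ takes at most $1+(p+1)N$ values.

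Each value costs one call, and there are two further calls, at the start and at the end. The bound follows from $2N+1\le11\Lambda/\varepsilon$. ∎

#### 3.2.2 Contractive disciplines

Under (C), the nearly consistent iterates lie close to a set of dimension $\rho_i$.

**Lemma 3.2.** Assume (C), and let $\delta\ge1/N$. Let $y,y'$ be iterates whose mismatches are all at most $\delta$, with $\|\pi(y)-\pi(y')\|\le\delta$. Then

$$\|y_{T_i}-y'_{T_i}\|\le\frac{4\delta}{1-q}.$$

*Proof.* *1st step: the objective.* Raise all outputs in $y$ by $\delta/(1-q)$, capping them at $1$. By (4), the resulting point has zero mismatches. Propositions 2.1 and 3.1 give $f^*-\delta/(1-q)\le y_{e_0}\le f^*$. The same holds for $y'$, which settles the coordinate $e_0$.

*2nd step: the group with the largest difference.* Let $\tau=\max_{W\in\mathcal W}|y_{e_W}-y'_{e_W}|$, with $\tau=0$ if $\mathcal W$ is empty. Put $\lambda=\tau+\delta$, so that $\|y_C-y'_C\|\le\lambda$. Suppose, for a contradiction, that $(1-q)\lambda>4\delta$.

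Then $\tau>0$. Exchanging $y$ and $y'$ if necessary, choose $W$ with $y_{e_W}-y'_{e_W}=\tau$. Choose a multiple $b$ of $1/N$ such that

$$q\lambda+\delta\le b\le q\lambda+2\delta<\tau-\delta .$$

Define $z\in G$ by

$$z_j=\begin{cases}\min\{1,y'_j+b\}&\text{if } j\text{ is an output of }W,\\ y'_j&\text{if }j\text{ is a shared variable read only in }W,\\ y_j&\text{otherwise.}\end{cases}$$

*3rd step: $z$ improves on $y$.* Consider the models in use when $y$ was chosen.

Let $k\in W$. Its inputs copied from $y$ lie in $C$, and $b\le\lambda$. Hence $[z_{I_k}-y'_{I_k}]\le\lambda$, and (4) gives $\hat d_k(z)\le d_k(z)=0$.

Every output $j\in C$ of $W$ satisfies $y_j-y'_j\ge\tau-\delta>b$, so $z_j<y_j$. These are the only modified variables that touch a discipline $k\notin W$, and they are monotone inputs of $k$. Hence $\hat d_k(z)\le\hat d_k(y)$ by (3).

Thus $z\in\hat F$. Moreover $z_{e_l}=y_{e_l}$ for $l<\min W$, and $z_{e_W}<y_{e_W}$. This contradicts the choice of $y$. ∎

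**Theorem 3.2.** Assume (C), take $\Lambda=1$, and let $\varepsilon\le1/2$. Either let $s=1$, with any type of call, or assume (S$_s$) and use slice calls. Then Algorithm 1 calls every discipline $i$ at most

$$K\varepsilon^{-\rho_i/s}\ \text{ times if }\rho_i\ge1,\qquad K\log(1/\varepsilon)\ \text{ times if }\rho_i=0,$$

where $K$ depends only on the diagram, $q$, $s$ and $B$. The returned point satisfies $f^*-\varepsilon/(1-q)\le y_{e_0}\le f^*$. For $s=1$, the number of calls is also at most

$$2+\Big(1+\frac{64|T_i|}{1-q}\Big)\Big(\frac{11}{\varepsilon}\Big)^{\rho_i}\log_2\frac{16}{\varepsilon}. \tag{8}$$

*Proof.* Consider the iterates of level $h$ at which discipline $i$ is probed, and put $\delta=2\kappa h$. Since $\kappa h^s>\varepsilon/2$, we have $\delta\ge1/N$. By (6), their mismatches are at most $\delta$.

Cover $[-1,1]^{\rho_i}$ by $h^{-\rho_i}$ cubes of side $2h\le\delta$. By Lemma 3.2, the iterates whose image under $\pi$ lies in one cube have $T_i$-coordinates of diameter at most $D=8\kappa h/(1-q)$. By (7), there are at most $(1+2D/h)^{|T_i|}$ of them. Level $h$ therefore accounts for at most

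$$\Big(1+\frac{16\kappa}{1-q}\Big)^{|T_i|}h^{-\rho_i}$$

probes. Summing over the levels $h>(\varepsilon/2\kappa)^{1/s}$ proves the first claim. The bounds on $y_{e_0}$ follow from the first step of Lemma 3.2 with $\delta=\varepsilon$.

For (8), fix a level and an exact value of $\pi$. By Lemma 3.1, the vectors $y_{T_i}$ at which $i$ is probed are nondecreasing. By (7), the sum of their coordinates grows by more than $h/2$ each time. By Lemma 3.2, it grows by at most $|T_i|D$ in total. With $\kappa=4$, there are thus at most $1+64|T_i|/(1-q)$ such probes. Finally, there are at most $(11/\varepsilon)^{\rho_i}$ values of $\pi$, and at most $\log_2(16/\varepsilon)$ levels at which probes occur. ∎

**Discussion on the convergence results.** In Theorem 3.1 and in (8), only $\rho_i$ appears in the exponent, and the size of the diagram enters linearly. The constraints may depend on the couplings at first order, and the minimizers need not be unique. In Theorem 3.1, the multidisciplinary analysis may also diverge or have no solution.

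Two limitations must be kept in mind. The problems (2) are solved globally. The cost of step 2, which calls no discipline, is not counted, and it may be exponential in $|V|$.

### 3.3 Special cases and variants

#### 3.3.1 Nondegenerate problems

On a smooth problem with quadratic growth, the same algorithm converges linearly without any locality assumption. The argument is the usual one for second-order bounds in global optimization [8].

**Proposition 3.2.** Assume (L) and (S$_2$). Suppose that, for some $y^*$ and $\mu>0$,

$$\max\{y_{e_0}-f^*,\ d_0(y),\dots,d_p(y)\}\ge\mu\|y-y^*\|^2\quad\text{for all }y\in\Omega.$$

Then Algorithm 1 with $s=2$ makes $O(\log(1/\varepsilon))$ slice calls.

*Proof.* By (6) and Proposition 3.1, a probed iterate of level $h$ lies within $h\sqrt{2\kappa/\mu}$ of $y^*$. By (7), each level has a bounded number of probes. ∎

#### 3.3.2 A weakly coupled variant

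Assume (C). Give the system level the shared variables $y_S$, together with an offset $\theta_j\in[-1,1]$ for each coupling $j\notin\{e_1,\dots,e_p\}$. Put $\theta_{e_i}=0$ for $i=0,\dots,p$. This makes $n_0+m-p$ system-level variables.

The lower level sweeps over the disciplines. Discipline $i$ freezes its inputs, solves a scalarized problem of Pascoletti–Serafini type [17], and updates its outputs:

$$H_i=\min_x\Big\{\max_{j\in O_i}\big(\phi_{i,j}(x,y_{I_i})-\theta_j\big)\ :\ g_i(x,y_{I_i})\le0\Big\},\qquad y_j\leftarrow\min\{1,\theta_j+H_i\}\quad(j\in O_i). \tag{9}$$

**Proposition 3.3.** Under (C), the sweeps (9), run in sequence or in parallel, converge linearly with factor $q$. Their limit does not depend on the starting point. Its objective $F(y_S,\theta)$ is Lipschitz with constant $3/(1-q)$, and $\min F=f^*$.

*Proof.* By (C), problem (9) is feasible and $H_i(u')\le H_i(u)+q[u'-u]$. The parallel update $\Phi$ is therefore nondecreasing in the couplings, and it is a $q$-contraction. It has a unique fixed point. A sequential sweep also multiplies the distance to this point by at most $q$.

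The map $\Phi$ is $2$-Lipschitz in $\theta$ and $q$-Lipschitz in $y_S$, which gives the Lipschitz constant of $F$. The fixed point has zero mismatches, so $F\ge f^*$ by Proposition 2.1.

Let $y^*$ be optimal for (P). Take $y_S=y^*_S$ and $\theta_j=y^*_j-y^*_{e_i}$ for $j\in O_i$. At $y^*$ we have $H_i\le y^*_{e_i}$, so $\Phi(y^*)\le y^*$. The iterates started at $y^*$ then decrease to the fixed point, and $F\le f^*$. ∎

The converged lower level thus has none of the dependence on past iterates that is called discrepancy in [6].

Suppose now that $m=p$, so that there are no offsets, and that the objective is a strictly increasing function of the couplings. Then (9) is the BCD-WK iteration of [6]. Under (C), its couplings converge from any starting point to those of a global solution of the lower problem. This scalar case is an instance of value iteration [7].

## 4 Lower bounds

### 4.1 Optimality of the exponent

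**Theorem 4.1.** Fix a diagram, $q\in(0,1)$, $B>0$, an integer $s\ge1$, and a discipline $i$ with $\rho_i\ge1$. For target calls, let $s=1$. There is $c>0$ such that, for every small $\varepsilon$, some family of problems with $C^\infty$ data has the following properties.

1. Its members satisfy (L) with $\Lambda=1$. They satisfy (S$_s$) if $s\ge2$, and (C) if all couplings are monotone.
2. Suppose that a randomized algorithm returns, on each member and with probability at least $2/3$, an $\varepsilon$-solution or an estimate of $f^*$ within $\varepsilon$. Then on one member it makes at least $c\,\varepsilon^{-\rho_i/s}$ calls to discipline $i$ in expectation.

This holds even if the other disciplines are known, and even if slice calls also return all derivatives with respect to the inputs. For target calls, ties between minimizers are broken by the rule given in the proof.

The proof builds a linear problem whose optimal set has dimension at least $\rho_i$ as seen from discipline $i$. It then hides a small improvement in that set, as in the classical lower bounds [15].

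We use Rado's theorem in the following form [12, 19]. For finitely many subspaces $L_j$ of a real vector space, indexed by $j\in F$, the largest rank of a family of vectors $c_j\in L_j$ is

$$\min_{F'\subset F}\Big\{\dim\sum_{j\in F'}L_j+|F\setminus F'|\Big\}.$$

*Proof.* *1st step: choosing the sensitivities.* For $j\in V$, let $L_j\subset\mathbb R^{p+1}$ consist of the vectors supported on $E_j$ whose entries sum to zero. Consider matrices $(c_{kj})$ whose column $j$ lies in $L_j$. For a coupling $j$, let $\psi_j$ be the sum of $c_{kj}$ over its readers $k$. The entry of the discipline that computes $j$ is then $-\psi_j$. Put $\psi_{e_0}=1$ and $\Psi_k=\sum_{j\in O_k}\psi_j$. We require

$$c_{kj}>0\ \text{ for every coupling }j\in I_k,\qquad \sum_{j\in I_k}|c_{kj}|<\frac q2\,\Psi_k\quad\text{for every }k. \tag{10}$$

These conditions define an open subset of $\prod_jL_j$. To see that it is nonempty, let $\gamma=q/8$. For each $l\ge1$, give the entry $\gamma^l$ to one reader of $e_l$ of index less than $l$, and set all other reader entries to zero. Then $\Psi_k=\gamma^k$, and the sum in (10) is at most $2\gamma^{k+1}$. A small perturbation makes the required entries positive.

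The space $\sum_{j\in F'}L_j$ has dimension $p+1-|\mathcal P|$, where $\mathcal P$ is the partition into the connected components of the hypergraph $(E_j)_{j\in F'}$. No element of $F'$ crosses $\mathcal P$. By Rado's theorem, the columns indexed by $V\setminus T_i$ can therefore have rank at least $r(V\setminus T_i)$. This rank is reached on a dense set, since a nonzero minor is a polynomial. Fix a matrix that reaches it and satisfies (10).

Let $\Sigma\subset\mathbb R^V$ be its kernel. The matrix has rank at most $p$, because its rows sum to zero. By the rank–nullity theorem, the projection of $\Sigma$ on $T_i\cap V$ has dimension at least

$$|T_i\cap V|-p+r(V\setminus T_i)=\rho_i .$$

*2nd step: a linear problem.* Define

$$A_k(u)=\frac1{\Psi_k}\sum_{j\in I_k}c_{kj}\big(u_j-\tfrac12\big),\qquad \Theta_k=\Big\{\theta\in\mathbb R^{O_k}:\sum_{j\in O_k}\psi_j\theta_j=0,\ \|\theta\|\le\tfrac18\Big\}.$$

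Put $P_k(\theta,u)=\theta+(\tfrac12+A_k(u))\mathbf 1$. Its entries lie in $[\tfrac18,\tfrac78]$. Discipline $k$ has the designs $(\theta,t)\in\Theta_k\times[0,1]^{O_k}$, with

$$\phi_k=t,\qquad g_k=P_k(\theta,u)-t .$$

Since each column of the matrix sums to zero, every $y\in\Omega$ satisfies

$$\sum_{k=0}^p\Big(\sum_{j\in O_k}\psi_j\big(y_j-\tfrac12\big)-\Psi_kA_k(y_{I_k})\Big)=y_{e_0}-\tfrac12 . \tag{11}$$

If the mismatches of $y$ are at most $\varepsilon$, then $y_{O_k}\ge P_k(\theta_k,y_{I_k})-\varepsilon\mathbf1$ for some $\theta_k$. So (11) gives

$$y_{e_0}\ge\tfrac12-K_0\varepsilon,\qquad K_0=\sum_k\Psi_k\ge1 .$$

For $v\in\Sigma$ with $\|v\|\le1/32$, put $v_{e_0}=0$ and $y(v)=\tfrac12\mathbf 1+v$. Define $\theta_k(v)=v_{O_k}-A_k(y(v)_{I_k})\mathbf1$. This vector lies in $\Theta_k$ and has norm at most $1/16$. Hence $y(v)$ is feasible, and $f^*=\tfrac12$.

*3rd step: hiding an improvement.* In discipline $i$, write $\xi=u$ for slice calls and $\xi=(u,\theta)$ for target calls. Let $\xi(v)$ be its value at the solution above. It determines $v_{T_i}$, so the affine map $v\mapsto\xi(v)$ has rank at least $\rho_i$. For small $h$, we can thus choose $n\ge c_1h^{-\rho_i}$ vectors $v$ whose points $\xi(v)$ are more than $2h$ apart.

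Let $\beta$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and supported in the open unit ball. Put $b=ah^s$. Problem $v$ is obtained by replacing $P_i$ with

$$P_i(\theta,u)-b\,\beta\big((\xi-\xi(v))/h\big)\mathbf1 .$$

By (10), we can fix $a\in(0,1/8]$, independently of $h\le1$, with three properties. Each entry of this function is nondecreasing in the couplings. It is $q$-Lipschitz in $u$. If $s\ge2$, its derivatives of order $s$ in $u$ are bounded by $B$.

In all these problems, $P_k$ has entries in $[0,1]$ and $P_k(\theta,u')\le P_k(\theta,u)+q[u'-u]\mathbf 1$. Given a design $(\theta,t)$ at $u$, put $t'=\max\{t,P_k(\theta,u')\}$. Then $(\theta,t')$ is feasible at $u'$, and $\|t'-t\|\le g_k^+((\theta,t),u)+q[u'-u]$. This proves the first claim, for the family made of the linear problem and the $n$ problems $v$.

To bound the optimal value of problem $v$, keep the shared variables of $y(v)$ and the vectors $\theta_k(v)$. Solve the affine system $y_{O_k}=P_k(\theta_k(v),y_{I_k})$ of the linear problem, with $b\mathbf1$ subtracted for $k=i$. It is a $\tfrac12$-contraction, so its solution lies within $2b\le h/4$ of $y(v)$. There $\beta=1$, so this solution is feasible for problem $v$. By (11), its objective is $\tfrac12-\Psi_ib$.

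Choose $h$ such that $\Psi_ib=(K_0+2)\varepsilon$. No answer is then correct both for the linear problem and for problem $v$.

*4th step: one call detects a bounded number of problems.* A slice call, with all its derivatives, differs from that of the linear problem for at most one $v$.

For a target call at $y$, with $u=y_{I_i}$, we have

$$d_i(y)=\max\Big\{0,\min_{\theta\in\Theta_i}\omega(\theta)\Big\},\qquad\omega(\theta)=\max_{j\in O_i}\big(P_{i,j}(\theta,u)-y_j\big).$$

Let the call return the lexicographically first minimizer $\theta$ of $\omega$, with $t=\max\{P_i(\theta,u),y_{O_i}\}$.

Let $\theta^y$ be the projection of $y_{O_i}$ along $\mathbf1$ on the hyperplane $\sum_j\psi_j\theta_j=0$. In the linear problem, $\omega(\theta)$ equals a constant plus $\max_j(\theta-\theta^y)_j$. Since all $\psi_j$ are positive, there is $R>0$ such that $\max_jw_j\ge\|w\|/R$ on this hyperplane.

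Suppose that $\|\xi(v)-(u,\theta^y)\|>(R+1)h$. Any $\theta$ at which the perturbation is nonzero is then more than $Rh$ away from $\theta^y$. Moving it by $Rh$ towards $\theta^y$ keeps it in $\Theta_i$ for small $h$, and lowers the unperturbed $\omega$ by at least $h>b$. Such a $\theta$ is therefore a minimizer in neither problem, and the two answers coincide.

Since the points $\xi(v)$ are $2h$ apart, a call of either type distinguishes at most $K_1$ problems from the linear one, where $K_1$ does not depend on $h$.

*5th step: counting the calls.* Run the algorithm with the same random choices on the linear problem and on problem $v$. By the third step, the runs differ with probability at least $1/3$. When they differ, the run on the linear problem contains a call to $i$ that distinguishes $v$. Summing over $v$, this run makes at least $n/(3K_1)\ge c\,\varepsilon^{-\rho_i/s}$ calls to $i$ in expectation. ∎

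### 4.2 The extra factor without contraction

**Proposition 4.1.** For every $n_0\ge0$, there is a diagram with $\rho_1=n_0$ on which every algorithm that is correct with probability $2/3$ under (L), with $\Lambda=2$, needs $\Omega(\varepsilon^{-n_0-1})$ calls to discipline $1$, of either type.

*Proof.* Take $p=2$, with two monotone couplings $e_1,e_2$. Disciplines $0$ and $2$ read $e_1$. Discipline $1$ reads $u=(y_S,y_{e_2})$. Then $\rho_1\le\rho(V)=n_0$. Equality holds because every partition has at least $|\mathcal P|-1$ crossing couplings.

Let $\phi_0=0$. For $k=1,2$, let $\phi_k=x_k\in[0,1]$, with

$$g_1=y_{e_2}+3\varepsilon-w(u)-x_1,\qquad g_2=y_{e_1}-x_2 .$$

Here either $w=0$ or $w(u)=\max\{0,3\varepsilon-\|u-v\|\}$ for some $v\in[0,1]^{n_0+1}$. The constraints are nondecreasing in the couplings and $2$-Lipschitz in the inputs, so (L) holds.

If $w=0$, an $\varepsilon$-solution would satisfy $y_{e_1}\ge y_{e_2}+2\varepsilon$ and $y_{e_2}\ge y_{e_1}-\varepsilon$, which is impossible. The algorithm must therefore declare infeasibility. For any other $w$, the problem is feasible at $u=v$. There are $\Omega(\varepsilon^{-n_0-1})$ choices of $v$ with disjoint supports, and the fifth step above applies. ∎

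### 4.3 Consequences for the choice of an architecture

The following statements concern the class (C).

**The coupled adjoint.** The lower bound for slice calls allows all derivatives, whereas Algorithm 1 uses none. For a fixed diagram and $\rho_i\ge1$, coupled derivatives therefore reduce the worst-case number of slice calls by at most a constant factor.

**Linear convergence.** Let $n_0=0$. If $m=p$, the sweeps (9) converge linearly to the global optimum. If $m>p$, then $\rho(V)\ge1$. Since $V=\bigcup_iI_i$ and a matroid rank is subadditive, some $\rho(I_i)$ is positive, and every algorithm needs $\Omega(1/\varepsilon)$ calls. So either weakly coupled sweeps solve all problems of a diagram, or no architecture solves them all at a uniform linear rate.

**The number of targets.** Suppose that the objective reads all interface variables, as in the general formulation of [6]. Then $\rho(I_0)=n_0+m-p$. Consider an architecture that expresses $f^*$ as the minimum of a uniformly Lipschitz function on $[0,1]^d$, and that evaluates this function within $\varepsilon$ using $\varepsilon^{-o(1)}$ calls. A grid search then estimates $f^*$ with $\varepsilon^{-d-o(1)}$ calls, so Theorem 4.1 gives $d\ge n_0+m-p$. Proposition 3.3 attains this number.

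## 5 Conclusion

The number of disciplinary calls needed for global MDO is governed by a matroid rank of the coupling diagram. For Lipschitz disciplines linked to the objective by monotone couplings, the optimal exponent lies between $\rho_i$ and $\rho_i+1$. For monotone contractive disciplines it equals $\rho_i$, or $\rho_i/s$ for slice calls to $C^s$ disciplines. One architecture attains the upper bounds for all disciplines at once, without coupled derivatives.

Three questions remain open. The exact exponent of a given diagram under (L) alone is not determined here. The arithmetic cost of the system level has not been studied. Finally, no numerical experiments have been made, so the practical performance of the architectures remains to be assessed.

## References

[1] S. Ahmed, F. G. Cabral, and B. F. P. da Costa. Stochastic Lipschitz dynamic programming. *Mathematical Programming*, 191, 2022.

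[2] R. Astudillo and P. I. Frazier. Bayesian optimization of function networks. In *Advances in Neural Information Processing Systems*, 2021.

[3] M. A. Belhafnaoui and Y. Diouane. Bayesian algorithm for collaborative optimization with application to aircraft design. arXiv:2605.05474, 2026.

[4] A. Censi. A mathematical theory of co-design. arXiv:1512.08055, 2015.

[5] R. W. Cottle and A. F. Veinott. Polyhedral sets having a least element. *Mathematical Programming*, 3, 1972.

[6] Y. David, F. Gallard, and A. Rondepierre. Locally convergent bi-level MDO architectures based on the block coordinate descent algorithm. Preprint hal-04758286v2, 2024.

[7] E. V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9, 1967.

[8] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5, 1994.

[9] S. Ellmaier, A. J. de Wit, A. Raveendran, M.-E. Vogt, T. Bäck, and A. V. Kononova. DistributedDesignOptimizer: A modular Python framework for setup, execution and processing of distributed design optimization. arXiv:2609.31446, 2026.

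[10] A. Frank, T. Király, and M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 131, 2003.

[11] M. Lorea. Hypergraphes et matroïdes. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

[12] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press, 1977.

[13] J. R. R. A. Martins and A. B. Lambe. Multidisciplinary design optimization: A survey of architectures. *AIAA Journal*, 51, 2013.

[14] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems*, 2011.

[15] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[16] P. Y. Papalambros and D. J. Wilde. *Principles of Optimal Design*. Cambridge University Press, 2000.

[17] A. Pascoletti and P. Serafini. Scalarizing vector optimization problems. *Journal of Optimization Theory and Applications*, 42, 1984.

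[18] S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*, 12, 1972.

[19] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.

[20] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196, 2022.
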